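\documentclass{article}
\usepackage{amsfonts, amsthm, amsmath, amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}

\title{Tight query bounds for block encoding one-pair semiseparable matrices from their generators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The usefulness of a quantum block encoding (QBE) depends on its subnormalization $\alpha$, on its error $\eps$, and on the number of times it reads the input. Antonioli, Boito, Del Corso and Porcelli encoded one-pair semiseparable matrices with a constant number of queries to the generators, and asked how to reduce $\alpha$.

We determine the trade-off between these three quantities. Consider real $N\times N$ one-pair matrices with $\|S\|\le1$ and $\|S^{-1}\|\le\kappa$, where $\kappa\ge2$, accessed only through the entries of their generators. For $\alpha$ above an absolute constant and $0\le\eps\le10^{-3}$, the worst-case number of queries is
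$$
\Theta\Big(1+\min\Big\{\frac W\alpha,\ \sqrt{\frac W\alpha\Big(1+\frac{\log(1/\eps)}{\log\alpha}\Big)}\Big\}\Big).
$$
Here $W=\min\{N,\kappa\}$ in general and $W=\min\{N,\sqrt\kappa\}$ for positive definite matrices. Gates and ancillary qubits are not counted.

The lower bound extends to $d$-sparse matrices of norm at most one, with $W=d$. In particular, a constant number of sparse-oracle queries forces $\alpha=\Omega(d)$.
\end{abstract}

\section{Introduction}

Many quantum algorithms for linear algebra receive a matrix $A$ as a block encoding, that is, as a unitary whose top left block is close to $A/\alpha$ \cite{GSLW}. Their cost typically grows linearly with $\alpha$. One would like $\alpha$ to be comparable to $\|A\|$, but a smaller $\alpha$ may require a more expensive circuit.

Antonioli, Boito, Del Corso and Porcelli \cite{ABDP} studied this problem for one-pair semiseparable matrices, which are dense but are described by two vectors $u,v$. Their circuit makes $12$ calls to oracles for the entries of $u$ and $v$, and has $\alpha=\Theta(N^2M_u^2M_v/m_u)$. Here $M_u,M_v$ are the largest moduli of the entries and $m_u=\min_i|u_i|$. They note that $\|S\|\le NM_uM_v$, and leave the removal of the extra factor $N$ open.

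That factor can be removed by a standard method. An entry of $S$ costs $\cO(1)$ queries, so \cite[Lemma 48]{GSLW} gives $\alpha=NM_uM_v$, and it gives $\alpha=N$ under the promise $\|S\|\le1$. The second value is still $N$ times the norm bound. We ask whether the rank structure allows anything better, and at what price.

We answer this question up to constant factors (Theorem~\ref{thm:main}). Suppose that $\|S\|\le1$ and $\|S^{-1}\|\le\kappa$. Size and conditioning enter only through an effective width $W$, equal to $\min\{N,\kappa\}$ in general and to $\min\{N,\sqrt\kappa\}$ in the positive definite case. For $\alpha$ at least an absolute constant $\alpha_0$, three cases of the result are as follows.
\begin{center}
\begin{tabular}{ll}
\hline
Requirement & Worst-case number of queries\\
\hline
$\eps=10^{-3}$ & $\Theta(1+\sqrt{W/\alpha})$\\
$\eps=0$ & $\Theta(1+W/\alpha)$\\
$\alpha=\alpha_0$ and $0<\eps\le10^{-3}$ & $\Theta(\min\{W,\sqrt{W\log(1/\eps)}\})$\\
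\hline
\end{tabular}
\end{center}
Thus, without a bound on the conditioning, $\alpha=\Theta(N)$ is the best that a constant number of queries can achieve. The lower bound applies to a QRAM that holds the generators, but not to one that also holds precomputed data such as partial norms. The upper bounds concern queries only.

The closest earlier results are for general $d$-sparse Hermitian matrices of norm at most one. Improving on Low \cite{Low}, Bravo-Prieto, Harrow and Kothari \cite[Theorem 2]{BHK} obtain $\alpha=\cO(1)$ with $\cO(\sqrt d\log(1/\eps))$ queries. For one-pair matrices their bound is $\cO(\sqrt N\log(1/\eps))$. We replace $N$ by $W$ and move the logarithm under the square root. In the other direction, the search argument of \cite{BBBV} gives $\Omega(\sqrt d/\alpha)$ queries, which says nothing once $\alpha\ge\sqrt d$. Our bound is $\Omega(\sqrt{d/\alpha})$ at constant error and grows to $\Omega(d/\alpha)$ at zero error. We are not aware of an earlier published bound of either form.

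Encodings of hierarchical matrices are constructed in \cite{NKL,TL}, and gate lower bounds based on counting appear in \cite{ZY,Zhuang}. Dong and Fan \cite{DF} determine the query complexity of positive definite linear systems with three nonzero entries per row. This is related, since the inverse of a one-pair matrix is tridiagonal, but their oracle returns entries of the sparse matrix rather than generators.

Sections~\ref{sec:onepair} and~\ref{sec:model} contain the matrix estimates, the cost model and two general encoding tools. Section~\ref{sec:lower} proves the lower bound. Section~\ref{sec:upper} gives the matching construction and some consequences.

Lemmas~\ref{lem:decay}, \ref{lem:hardy}, \ref{lem:table}, \ref{lem:twosided} and~\ref{lem:sum} adapt known arguments, which are credited where they are used. The main new results are Theorems~\ref{thm:lower}, \ref{thm:tri} and~\ref{thm:main}.

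\section{One-pair matrices and their off-diagonal blocks}\label{sec:onepair}

Throughout, $N\ge2$ is a power of two, indices start at $0$, and $\|\cdot\|$ is the Euclidean or spectral norm. All implied constants are absolute.

\begin{definition}
The one-pair matrix with generators $u,v\in\mathbb R^N$ is the symmetric matrix $S=S(u,v)$ with $S_{ij}=u_iv_j$ for $i\le j$. For $\kappa\ge2$, let $\mathcal S(N,\kappa)$ be the class of invertible one-pair matrices with $\|S\|\le1$ and $\|S^{-1}\|\le\kappa$. Let $\mathcal S_+(N,\kappa)$ consist of its positive definite members. We put $K=\kappa$ for the first class, $K=\sqrt\kappa$ for the second, and $W=\min\{N,K\}$.
\end{definition}

Define
$$U_i=\sum_{k\le i}u_k^2,\qquad V_j=\sum_{k\ge j}v_k^2 .$$
For $i\le j$, the submatrix of $S$ with rows $0,\dots,i$ and columns $j,\dots,N-1$ is an outer product of norm $\sqrt{U_iV_j}$. Hence $\|S\|\le1$ implies
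\begin{equation}\label{eq:muck}
U_kV_k\le1\quad\text{for all }k.
\end{equation}

The inverse of an invertible one-pair matrix is tridiagonal \cite{GK}; see also \cite[Theorem 2]{ABDP}. The argument of Demko, Moss and Smith \cite{DMS} therefore applies.

\begin{lemma}\label{lem:decay}
For $S$ in either class and $i<j$, we have $\sqrt{U_iV_j}\le2e^{-(j-i-1)/K}$.
\end{lemma}
\begin{proof}
Let $J=S^{-1}$, and let $\phi$ be a polynomial of degree at most $j-i$ with $\phi(0)=1$. Then $S-S\phi(J)$ is a polynomial in $J$ of degree less than $j-i$, so it vanishes on the submatrix above. Thus $\sqrt{U_iV_j}\le\|\phi(J)\|$.

For $b>1$, a scaled Chebyshev polynomial $\psi$ of degree $t$ has $\psi(0)=1$ and
$$|\psi|\le2\Big(\frac{\sqrt b-1}{\sqrt b+1}\Big)^t\le2e^{-2t/\sqrt b}\quad\text{on }[1,b].$$
The eigenvalues of $J$ have moduli in $[1,\kappa]$. In the positive definite case take $b=\kappa$, $t=j-i$ and $\phi=\psi$. In general take $b=\kappa^2$, $t=\lfloor(j-i)/2\rfloor$ and $\phi(x)=\psi(x^2)$.
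\end{proof}

Let $w\ne0$ be a nonnegative vector on an ordered index set, with partial sums $P_i=\sum_{k\le i}w_k$ and total $P$. We associate with it the probability vector
$$h_w(i)=\frac{P_i^{1/4}-(P_i-w_i)^{1/4}}{P^{1/4}} .$$
For $w=0$ we let $h_w$ be uniform. By concavity,
\begin{equation}\label{eq:h}
h_w(i)\ge\tfrac14\,w_iP_i^{-3/4}P^{-1/4}\qquad(w_i>0).
\end{equation}
Also, if \eqref{eq:muck} holds, $i\le j$, $0<X\le U_i$ and $0<Y\le V_j$, then
\begin{equation}\label{eq:slack}
X^{3/4}U_j^{1/4}\,Y^{3/4}V_i^{1/4}=(XY)^{1/2}(XV_i)^{1/4}(U_jY)^{1/4}\le(XY)^{1/2}\le1 .
\end{equation}
These estimates give a form of the weighted Hardy inequality \cite{Muck}.

\begin{lemma}\label{lem:hardy}
Assume \eqref{eq:muck}. If $E$ is upper triangular and $|E_{ij}|\le|u_iv_j|$, then $\|E\|\le4$.
\end{lemma}
\begin{proof}
Let $q_j=h_w$ with $w=(u_k^2)_{k\le j}$. Let $r_i=h_w$ with $w=(v_k^2)_{k\ge i}$, read in decreasing order of $k$. By \eqref{eq:h} and \eqref{eq:slack}, $16\,q_j(i)r_i(j)\ge u_i^2v_j^2$ for $i\le j$. The Cauchy--Schwarz inequality gives
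$$|x^*Ey|\le4\sum_{i\le j}|x_i|\sqrt{r_i(j)}\;|y_j|\sqrt{q_j(i)}\le4\|x\|\|y\|. $$
\end{proof}

\section{Query circuits and block encodings}\label{sec:model}

The \emph{block} of a unitary $\mathcal U$ is $B=(\bra0\otimes I)\,\mathcal U\,(\ket0\otimes I)$, where $\ket0$ is the initial state of all ancillas. We call $\mathcal U$ an $(\alpha,\eps)$-block encoding of $A$ if $\|A-\alpha B\|\le\eps$.

\paragraph{Cost model.}
The entries of the generators belong to a known finite set $\Sigma\subset\mathbb R$, for instance a floating-point format. They are accessed by the oracle
$$O_{u,v}\ket i\ket b=\ket i\ket{b\oplus{\rm code}(u_i,v_i)},$$
which may be controlled. Ancillas and unitaries that do not depend on $u,v$ are free. Every quantity that we compute ranges over a finite set, so arithmetic and rotations are exact in this model. Given its scaling constant, each diagonal oracle of \cite{ABDP} can be simulated with $\cO(1)$ queries.

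For either class, let $Q(\alpha,\eps)$ be the least $T$ with the following property. For every $\Sigma$ there is one $T$-query circuit that is an $(\alpha,\eps)$-block encoding of $S(u,v)$ whenever $u,v\in\Sigma^N$ and $S(u,v)$ is in the class. We write
$$\Lambda=1+\frac{\log(1/\eps)}{\log\alpha},\qquad\Phi=1+\min\big\{W/\alpha,\ \sqrt{W\Lambda/\alpha}\big\},$$
with $\Lambda=\infty$ if $\eps=0$. Our goal is to prove $Q=\Theta(\Phi)$. The rest of this section is needed only for the upper bound.

\subsection{Block encoding of an average}

A \emph{random table} is a finite family of quantum query algorithms $E_x$, indexed by addresses $x$. Running them separately and measuring their outputs would give an array $\omega=(\omega_x)$ with independent entries.

A \emph{look-up of cost $c$} acts as $\ket x\ket b\mapsto\ket x\ket{b\oplus\omega_x}$ on a prescribed set of addresses whose algorithms make at most $c$ queries. It acts as the identity on other addresses. The \emph{cost} of a circuit is its number of direct queries plus the costs of its look-ups. The next lemma is a purification argument of the kind used for quantum random oracles \cite{Zhandry}.

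\begin{lemma}\label{lem:table}
If a circuit of cost $c$ has block $B(\omega)$, then some circuit with no look-ups and at most $2c$ queries has block $\mathbb E\,B(\omega)$.
\end{lemma}
\begin{proof}
Make each $E_x$ unitary, give it its own ancilla register, and put $E=\bigotimes_xE_x$. Let $\widehat C$ be the given circuit, with its look-ups reading the output bits of these registers. Those bits serve only as controls in $\widehat C$. Hence the block of $E^\dagger\widehat CE$ is $\mathbb E\,B(\omega)$.

We implement $E^\dagger\widehat CE$ by conjugating one gate at a time. Gates other than look-ups commute with $E$. In a look-up at address $x$, all factors of $E$ except $E_x$ cancel. So it is enough to apply $E_x$, copy its output and apply $E_x^\dagger$, controlled on $x$. The algorithms for different values of $x$ can route their queries through one common register. A look-up of cost $c'$ therefore takes $2c'$ queries.
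\end{proof}

\subsection{Block encoding from two families of distributions}

Let $(q_j)$ be a family of probability vectors, which may depend on $u,v$ and $\omega$. We call it \emph{explicit at cost $c$} if fixed circuits of cost $c$ perform the following two tasks, with clean workspace, for every $\omega$:
$$\ket j\ket0\mapsto\ket j\sum_i\sqrt{q_j(i)}\,\ket i,\qquad\text{and}\qquad\text{compute }q_j(i)\text{ from }(i,j).$$

Two kinds of averaging preserve this property, up to a constant factor in the cost. In both, we prepare a label in superposition, prepare the corresponding distribution, and erase the label.
\begin{itemize}
\item We may average over the parts of a partition, using on each part a distribution supported there. The partition may be fixed or stored in the table at cost zero. The label is a function of $i$ and can be erased.
\item We may average three explicit families. Given $(i,j)$, the state of the label is determined by three computable probabilities, so it can be rotated to $\ket0$.
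\end{itemize}

The following is the usual encoding by two state preparations \cite{Childs,GSLW}, combined with Lemma~\ref{lem:table}.

\begin{lemma}\label{lem:twosided}
Let $(q_j)$ and $(r_i)$ be explicit at cost $c$, and let each entry of a real matrix $A$ be computable with $\cO(1)$ queries. For $\beta>0$ put
$$\pi_{ij}=\Pr\big[\beta^2q_j(i)r_i(j)\ge A_{ij}^2\big].$$
Then some circuit with $\cO(c+1)$ queries has block $(\pi_{ij}A_{ij}/\beta)_{ij}$.
\end{lemma}
\begin{proof}
Fix $\omega$ and prepare $\sum_i\sqrt{q_j(i)}\ket j\ket i$. If $A_{ij}\neq0$ and the inequality holds, give a flag qubit the amplitude $A_{ij}/(\beta\sqrt{q_j(i)r_i(j)})$ on $\ket0$. Otherwise set the flag to $\ket1$. Swap the two indices and apply the inverse of the preparation of $(r_i)$. The $(i,j)$ entry of the block is $A_{ij}/\beta$ if the inequality holds, and $0$ otherwise. Now apply Lemma~\ref{lem:table}.
\end{proof}

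\section{A lower bound for one-pair matrices}\label{sec:lower}

We hide a few large rows and columns in a one-pair matrix. An encoding must then erase a hidden column index and also create a hidden row index, whereas the usual reduction from search charges only for the second task. We capture both tasks in one polynomial. The approach is the polynomial method \cite{BBCMW}, which was used for small-error search in \cite{BCWZ}.

\subsection{A degree bound}

V.~Markov's inequality \cite{Rivlin} states that a real polynomial of degree at most $D$, bounded by $1$ on $[-1,1]$, has $k$th derivative bounded there by $\prod_{t=0}^{k-1}(D^2-t^2)/(2t+1)$. Consequently, if $f(p)=\sum_ka_kp^k$ has degree at most $D$ and $|f|\le1$ on $[0,1]$, then
\begin{equation}\label{eq:markov}
|a_k|\le\frac{(2D)^{2k}}{(2k)!}\le\Big(\frac{eD}{k}\Big)^{2k}\qquad(k\ge1).
\end{equation}
For even $n$ and $z\in\{0,1\}^n$, let $z',z''$ be the two halves of $z$, and let $|z|$ be its Hamming weight.

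\begin{lemma}\label{lem:degree}
Let $\alpha\ge1$, and let the integer $L\ge2$ satisfy
\begin{equation}\label{eq:Lcond}
32L\alpha\le n,\qquad\eps\,(350\alpha)^{L-1}\le\alpha/2 .
\end{equation}
Let $F$ be a real multilinear polynomial of degree at most $D+1$ with $|F(z)|\le|z|/2$ on $\{0,1\}^n$. Suppose that
$$\Big|F(z)-\frac{|z'||z''|}{8L\alpha}\Big|\le\frac{\eps|z|}{2\alpha}\qquad\text{whenever }|z|\le L .$$
Then $D\ge\frac1{31}\sqrt{Ln/\alpha}$.
\end{lemma}
\begin{proof}
Write $F=\sum_Jc_J\prod_{i\in J}z_i$ and note that $c_\emptyset=0$. Let the bits of $z$ be independent with mean $p$, and define
$$f(p)=\frac{2}{np}\,\mathbb E\,F(z)=\sum_{k=0}^Da_kp^k,\qquad a_k=\frac2n\sum_{|J|=k+1}c_J .$$
Since $\mathbb E|z|=np$, we have $|f|\le1$ on $[0,1]$.

Let $c^0_J$, $a_k^0$ and $f_0$ be the same objects for $F_0=|z'||z''|/(8L\alpha)$. Then $f_0(p)=np/(16L\alpha)$. At the point $p_0=32L\alpha/n\le1$ we have $f_0(p_0)=2$. We show that a small degree would force $f(p_0)>1$.

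Put $\ell=L-1\ge1$. For $|J|=k+1\le L$, M\"obius inversion uses only points of weight at most $L$, and gives
$$|c_J-c_J^0|\le\frac{\eps}{2\alpha}\sum_{I\subseteq J}|I|=\frac{\eps}{2\alpha}(k+1)2^k .$$
There are at most $n^{k+1}/(k+1)!$ such sets. Hence $|a_k-a_k^0|\le(\eps/\alpha)(2n)^k/k!$ for $k\le\ell$.

We have $\sum_{k\le\ell}x^k/k!\le(ex/\ell)^\ell$ for $x\ge\ell$. Taking $x=2np_0=64L\alpha\le128\ell\alpha$, we obtain
$$\Big|\sum_{k\le\ell}a_kp_0^k-2\Big|\le\frac\eps\alpha(128e\alpha)^\ell\le\frac\eps\alpha(350\alpha)^{\ell}\le\frac12 .$$
If $D<\frac1{31}\sqrt{Ln/\alpha}$, then $eD\sqrt{p_0}\le L/2$, and \eqref{eq:markov} gives
$$\sum_{k\ge L}|a_k|p_0^k\le\sum_{k\ge2}4^{-k}=\frac1{12}.$$
So $f(p_0)\ge2-\frac12-\frac1{12}>1$, a contradiction.
\end{proof}

\subsection{The hard matrices}

\begin{theorem}\label{thm:lower}
For each of the classes $\mathcal S(N,\kappa)$ and $\mathcal S_+(N,\kappa)$, all $\alpha\ge2$ and all $0\le\eps\le10^{-3}$, we have $Q(\alpha,\eps)=\Omega(\Phi)$.
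\end{theorem}
\begin{proof}
With $u_i=\lambda^i$ and $v_i=c\lambda^{-i}$, the matrix $S(u,v)$ tends to $cI$ as $\lambda\to\infty$. The choices $c=0.6$ and $c=0.9$ show that $Q\ge1$. Put $n=2\lfloor W/128\rfloor$. If $n<64\alpha$, then $\Phi=\cO(1)$ and we are done. Otherwise let
$$L=\min\Big\{\Big\lfloor\frac{n}{32\alpha}\Big\rfloor,\ 2+\Big\lfloor\frac{\log(1/(700\eps))}{\log(350\alpha)}\Big\rfloor\Big\},$$
where the second term is infinite if $\eps=0$. Then $L\ge2$, condition \eqref{eq:Lcond} holds, and $L=\Omega(\min\{W/\alpha,\Lambda\})$.

\emph{The generators.}
For $1\le i\le n$, put $y_i=(-1)^i$ in the general case and $y_i=2-i/n$ in the positive definite case. In both cases $1\le|y_i|\le2$. Given $z=(z_1,\dots,z_n)\in\{0,1\}^n$, let $\gamma_i=\sqrt{n/L}$ if $z_i=1$ and $\gamma_i=1$ otherwise. Set
$$u_i=\frac{\gamma_i}{8n},\qquad v_i=\gamma_iy_i\qquad(1\le i\le n).$$
The other entries do not depend on $z$. They are $u_0=1/\lambda$ and $u_i=\lambda^{i-n}$ for $i>n$, with $v_i=1/(2u_i)$ at these indices.

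The principal submatrix of $S(u,v)$ on $1,\dots,n$ is
$$S_z=\frac1{8n}\Gamma G\Gamma,\qquad\Gamma={\rm diag}(\gamma_i),\qquad G_{ij}=y_{\max(i,j)} .$$
As $\lambda\to\infty$, the whole matrix tends to $(\frac12)\oplus S_z\oplus\frac12I$.

\emph{Membership in the class.}
Let $|z|\le L$. Then $\sum_i\gamma_i^2\le2n$, so the Frobenius norm of $S_z$ is at most $2\cdot2n/(8n)=1/2$.

Let $R$ be the upper triangular matrix of ones, so that $\|R^{-1}\|\le2$. We have $G=R\Delta R^T$, where $\Delta={\rm diag}(y_k-y_{k+1})$ and $y_{n+1}=0$. Since $\|\Gamma^{-1}\|\le1$, it follows that $\|S_z^{-1}\|\le32n\|\Delta^{-1}\|$.

In the general case $\|\Delta^{-1}\|\le1$. In the positive definite case $\Delta$ has positive diagonal entries, so $S_z$ is positive definite, and $\|\Delta^{-1}\|\le n$. Since $n\le W/64$, in both cases $\|S_z^{-1}\|\le\kappa/2$. Also $\kappa\ge W>2$. We can thus fix $\lambda$ so large that $S(u,v)$ is in the class for every $z$ with $|z|\le L$. Let $\Sigma$ contain all the generator values used.

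\emph{The polynomial.}
Take a $T$-query circuit that encodes the class. Let $B(z)$ be its block on the generators associated with $z$. It is a contraction for every $z$, including those with $|z|>L$. Each pair $(u_i,v_i)$ depends on at most one bit, so the entries of the oracle are affine in $z$. The entries of $B(z)$ are therefore polynomials of degree at most $T$. Define
$$\xi=\sum_{i=1}^{n/2}z_ie_i,\qquad\zeta=\sum_{j=n/2+1}^{n}\frac{z_j}{y_j}e_j,\qquad F(z)={\rm Re}\ \xi^TB(z)\zeta .$$
On the Boolean cube, $F$ is a multilinear polynomial of degree at most $T+2$, and
$$|F(z)|\le\|\xi\|\|\zeta\|\le\sqrt{|z'||z''|}\le|z|/2 .$$
If $i\le n/2<j$ and $z_i=z_j=1$, then $S_{ij}=y_j/(8L)$. Hence $\xi^TS\zeta=|z'||z''|/(8L)$. For $|z|\le L$ we have $\|S-\alpha B(z)\|\le\eps$, which gives the remaining hypothesis of Lemma~\ref{lem:degree}. We conclude that
$$2T\ge T+1\ge\tfrac1{31}\sqrt{Ln/\alpha}=\Omega\big(\min\{W/\alpha,\sqrt{W\Lambda/\alpha}\}\big).$$
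\end{proof}

For large $\lambda$, the numbers $M_u$, $m_u$ and $M_v$ in this family do not depend on $z$. The last inequality thus holds even for circuits that are given these three numbers, as the circuit of \cite{ABDP} is.

\section{Query-optimal QBE for one-pair matrices}\label{sec:upper}

If the distributions in the proof of Lemma~\ref{lem:hardy} were explicit, Lemma~\ref{lem:twosided} would encode a triangular half of $S$ with subnormalization $4$. They depend on partial sums, which are expensive to compute exactly. However, Lemma~\ref{lem:twosided} corrects for any distortion of the probabilities as long as they stay large enough. Rough estimates of the sums therefore suffice, and the encoding error comes only from the probability that an estimate fails.

\subsection{Sampling from estimated partial sums}

We use three standard algorithms on a list of length $\nu$.
\begin{itemize}
\item A maximum can be found with error probability $1/20$ using $\cO(\sqrt\nu)$ queries \cite{DH}.
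\item If at most $k$ items are marked, all of them can be listed with certainty using $\cO(\sqrt{\nu k})$ queries \cite{dGdW}. Without the promise, the same algorithm returns some list of at most $k$ marked items.
\item With $\cO(M)$ queries, amplitude estimation finds the mean $a$ of numbers in $[0,1]$ to within $2\pi\sqrt a/M+\pi^2/M^2$, with probability at least $8/\pi^2$ \cite[Theorem 12]{BHMT}.
\end{itemize}
The next lemma and its method are due to van Apeldoorn, Gribling and Nieuwboer \cite{AGN}, who obtain a better dependence on $\eta$; see also \cite{Ham}. We include a short proof of the version that we need.

\begin{lemma}\label{lem:sum}
Let $w\in\mathbb R^\nu$ be nonnegative with sum $P$, and let $0<\eta\le1$ and $0<\delta\le1/2$. With $\cO(\eta^{-1}\sqrt{\nu\log(1/\delta)})$ queries to $w$, one can output a nonnegative number that lies in $[e^{-\eta}P,e^\eta P]$ with probability at least $1-\delta$.
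\end{lemma}
\begin{proof}
Let $k=\lceil\log_2(1/\delta)\rceil$. If $k\ge\nu/100$, read all of $w$. Otherwise rank the indices by decreasing weight, breaking ties by index.

Draw $\lceil\nu/(10k)\rceil$ independent uniform indices and find the one of smallest rank, using $\cO(\sqrt{\nu/k})$ queries. The result has rank in $(k,30k]$ with probability at least $1-0.11-e^{-3}-0.05>3/4$. The median of $\cO(k)$ trials has rank in this range except with probability $\delta/2$. Let $\theta$ be its weight, so that $P\ge k\theta$.

List all indices of smaller rank and add their weights, using $\cO(\sqrt{\nu k})$ queries. If $\theta=0$ we are done. Otherwise the remaining weights lie in $[0,\theta]$, and amplitude estimation gives their sum with error at most
$$\frac{2\pi\sqrt{\nu\theta P}}M+\frac{\pi^2\nu\theta}{M^2}\le P\Big(\frac{2\pi\sqrt{\nu/k}}{M}+\frac{\pi^2\nu}{kM^2}\Big).$$
This is at most $\eta P/2$ for some $M=\cO(\eta^{-1}\sqrt{\nu/k})$. The median of $\cO(k)$ runs fails with probability at most $\delta/2$.
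\end{proof}

\begin{lemma}\label{lem:sampler}
Let $\nu$ be a power of two and $0<\delta\le1/2$. Let each entry of a nonnegative vector $w\in\mathbb R^\nu$ be computable with $\cO(1)$ queries. There is a distribution $q$, explicit at cost $\cO(\sqrt{\nu\log(1/\delta)})$, such that with probability at least $1-\delta$
$$q(i)\ge\tfrac1{16}\,w_iP_i^{-3/4}P^{-1/4}\qquad\text{for all $i$ with }w_i>0.$$
The vector $w$ may depend on parameters from a finite set, held in a register.
\end{lemma}
\begin{proof}
Consider the binary tree of dyadic intervals. For each interval at depth $s\ge1$, the table holds an estimate of its weight from Lemma~\ref{lem:sum}, with accuracy $\eta_s=2^{-s/4}/20$ and failure probability $4^{-s}\delta$. Any parameters of $w$ are part of the address. For fixed parameters, all estimates succeed with probability at least $1-\delta$. A bounded number of look-ups at each depth costs
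$$\sum_{s\ge1}\cO\Big(2^{s/4}\sqrt{2^{-s}\nu\,(s+\log(1/\delta))}\Big)=\cO\big(\sqrt{\nu\log(1/\delta)}\big).$$

Give the root mass $1$. Split the mass of each interval between its children in proportion to their estimates, and equally if both are zero. Let $\mu$ be the resulting probability vector on the leaves, and put $q=h_\mu$.

For an interval $I$, let $x$ be the $\mu$-mass to its left. Then $q(I)=(x+\mu(I))^{1/4}-x^{1/4}$. Both $x$ and $\mu(I)$ are determined by the estimates at the children of the ancestors of $I$. So $q(i)$ can be computed with two look-ups at each depth. The state of $q$ can be prepared by descending the tree with one rotation per level \cite{GR}, and then erasing the estimates along the chosen path. Thus $q$ is explicit at the stated cost.

Suppose that $P>0$ and that all estimates succeed. A splitting ratio at depth $s$ is then correct within a factor $e^{2\eta_s}$. Since $2\sum_s\eta_s<\ln2$, we get $w_i/(2P)\le\mu_i\le2w_i/P$ for all $i$. By \eqref{eq:h},
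$$q(i)\ge\frac14\cdot\frac{w_i}{2P}\Big(\frac{2P_i}P\Big)^{-3/4}\ge\frac1{16}w_iP_i^{-3/4}P^{-1/4}.$$
\end{proof}

\subsection{QBE of a triangular part}

To trade queries for subnormalization, we divide the indices into $m$ parts and work in only one of them. Used directly with failure probability $m^{-\ell}$, Lemma~\ref{lem:sampler} would cost a factor $\sqrt{\log m}$ more than we can afford. We remove this factor by treating entries according to their size. A random part contains so few large entries that they can be listed exactly. Its small entries have so little total weight that the part can be subdivided further.

\begin{theorem}\label{thm:tri}
Let $2\le m\le n$ be powers of two, and let $u,v\in\mathbb R^n$ satisfy \eqref{eq:muck}. Let $A$ be upper triangular, with $A_{ij}=\theta_{ij}u_iv_j$ for $i\le j$ and known $\theta_{ij}\in[0,1]$. There is an absolute constant $C\ge4$ such that $A$ has
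\begin{description}
\item[(i)] a $(4m,0)$-block encoding with $\cO(n/m)$ queries;
\item[(ii)] for each integer $\ell\ge1$, a $(Cm,\,32m^{-\ell})$-block encoding with $\cO(\sqrt{\ell n/m})$ queries.
\end{description}
\end{theorem}
\begin{proof}
We describe the distributions $q_j$. In both parts, $r_i$ is obtained by exchanging $u$ with $v$ and reversing the order of the indices. Let $w^{j}_k=u_k^2$ for $k\le j$ and $w^{j}_k=0$ for $k>j$.

(i) Divide the indices into $m$ equal intervals. Choose one uniformly, read it completely, and use $h_w$ for the restriction $w$ of $w^j$. By \eqref{eq:h} and \eqref{eq:slack}, $(4m)^2q_j(i)r_i(j)\ge u_i^2v_j^2$ for $i\le j$. Lemma~\ref{lem:twosided} applies with all $\pi_{ij}=1$.

(ii) Let $g$ be the power of two with $\log_2m\le g<2\log_2m$, and put
$$\delta=m^{-\ell},\qquad\nu=\max\{1,n/(mg)\}.$$
On a set of size $\nu>1$, Lemma~\ref{lem:sampler} costs $\cO(\sqrt{\nu\ell\log m})=\cO(\sqrt{\ell n/m})$. So does Lemma~\ref{lem:sum} with constant $\eta$. If $\nu=1$, we read the single entry instead.

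\emph{Two partitions.}
First, divide the indices into $n/\nu\le mg$ \emph{short intervals} of length $\nu$. Let $X_i$ be the sum of $u_k^2$ over $k\le i$ in the short interval of $i$. Let $Y_j$ be the sum of $v_k^2$ over $k\ge j$ in the short interval of $j$. Then $X_i\le U_i$ and $Y_j\le V_j$.

Second, divide the indices into $n/m$ groups of size $m$. Label each group by an independent uniform permutation of $1,\dots,m$, stored in the table at cost zero. The $n/m$ indices with a given label form a \emph{class}. Cut each class, in increasing order, into \emph{pieces} of size $\nu$. There are at most $mg$ pieces.

\emph{Three distributions.}
By Lemma~\ref{lem:sum}, the table can hold for each $j$ an estimate $\widetilde Y_j$ that lies in $[Y_j/2,Y_j]$ except with probability $\delta$. Call an index $k\le j$ \emph{heavy for $j$} if $\ell\sqrt m\,\widetilde Y_ju_k^2>1$, and \emph{light for $j$} otherwise. Let $q_j$ be the average of the following three distributions.
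\begin{description}
\item[$q^{(1)}_j$:] Choose a short interval uniformly. Apply Lemma~\ref{lem:sampler} to the restriction of $w^j$.
\item[$q^{(2)}_j$:] Choose a class uniformly. Look up its heavy indices and their weights, as returned by the listing algorithm with bound $5\ell$. Use $h_w$ on the class, where $w$ equals $w^j$ on the list and is zero elsewhere.
\item[$q^{(3)}_j$:] Choose a piece uniformly. Apply Lemma~\ref{lem:sampler} to the restriction of $w^j$, with the heavy entries replaced by zero.
\end{description}
The three distributions use separate table entries, whose addresses include $j$, the chosen set and, in the last two cases, the value of $\widetilde Y_j$. Thus $(q_j)$ is explicit at cost $\cO(\sqrt{\ell n/m})$.

\emph{Bounds for a fixed pair.}
Fix $i\le j$ with $u_iv_j\ne0$, and let $\mathcal R$ be the class of $i$. Condition on a value $\widetilde Y_j\in[Y_j/2,Y_j]$, and put $t_k=\min\{1,\ell\sqrt m\,\widetilde Y_jw^j_k\}$. By \eqref{eq:muck},
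$$\sum_kt_k\le\ell\sqrt m\,V_jU_j\le\ell\sqrt m .$$
Besides $i$, the class $\mathcal R$ contains one independent uniform element of every other group. Hence $Z=\sum_{k\in\mathcal R\setminus\{i\}}t_k$ is a sum of independent variables in $[0,1]$, and $\mathbb EZ\le\ell/\sqrt m$. Chernoff's bound gives
$$\Pr[Z\ge4\ell]\le\Big(\frac{e\,\mathbb EZ}{4\ell}\Big)^{4\ell}\le m^{-2\ell}\le\delta .$$
Outside this event, $\sum_{k\in\mathcal R}t_k\le5\ell$. The class then has at most $5\ell$ heavy indices, so its list is correct. Its light indices have total weight at most $10/(\sqrt m\,Y_j)$.

Given $\widetilde Y_j$ and the classes, the two relevant uses of Lemma~\ref{lem:sampler} each fail with probability at most $\delta$. So, except with probability $4\delta$,
\begin{align}
q^{(1)}_j(i)&\ge\frac{u_i^2}{16mg}\,X_i^{-3/4}U_j^{-1/4},\label{eq:q1}\\
q^{(2)}_j(i)&\ge\frac{u_i^2}{4m}\,U_i^{-3/4}U_j^{-1/4}&&\text{if $i$ is heavy for $j$},\label{eq:q2}\\
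q^{(3)}_j(i)&\ge\frac{u_i^2}{160mg}\,\sqrt m\,Y_j&&\text{if $i$ is light for $j$}.\label{eq:q3}
\end{align}
In \eqref{eq:q3} we used $P_i^{-3/4}P^{-1/4}\ge1/P$. The mirror inequalities hold for $r_i(j)$, again except with probability $4\delta$. Assume that all six hold, and put $\sigma=u_i^2v_j^2/m^2$. There are three cases.

If $X_iY_j\le g^{-4}$, then \eqref{eq:q1}, its mirror and \eqref{eq:slack} give
$$q^{(1)}_j(i)\,r^{(1)}_i(j)\ge\frac{\sigma}{256\,g^2(X_iY_j)^{1/2}}\ge\frac\sigma{256}.$$

If $i$ is heavy for $j$ and $j$ is heavy for $i$, then \eqref{eq:q2}, its mirror and \eqref{eq:slack} give $q^{(2)}_j(i)\,r^{(2)}_i(j)\ge\sigma/16$.

In the remaining case $X_iY_j>g^{-4}$, and by symmetry we may assume that $i$ is light for $j$. Since $X_iV_i\le1$, we have $Y_j/V_i\ge X_iY_j>g^{-4}$. Then \eqref{eq:q3} and the mirror of \eqref{eq:q1} give
$$q^{(3)}_j(i)\,r^{(1)}_i(j)\ge\frac{\sqrt m}{2560\,g^2}\Big(\frac{Y_j}{V_i}\Big)^{1/4}\sigma\ge\frac{\sqrt m}{2560\,g^3}\,\sigma .$$
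The ratio $\sqrt m/g^3$ is bounded below by a positive constant for $m\ge2$.

\emph{Conclusion.}
Averaging the three distributions on each side loses a factor $9$. So for an absolute constant $C$ we have $(Cm)^2q_j(i)r_i(j)\ge A_{ij}^2$ with probability at least $1-8\delta$. Apply Lemma~\ref{lem:twosided} with $\beta=Cm$. The error matrix is upper triangular, with entries of modulus at most $8\delta|u_iv_j|$. By Lemma~\ref{lem:hardy} its norm is at most $32\delta$.
\end{proof}

\subsection{The final block encoding}

\begin{theorem}\label{thm:main}
There is an absolute constant $\alpha_0$ such that, for all $\kappa\ge2$, $\alpha\ge\alpha_0$ and $0\le\eps\le10^{-3}$,
$$Q(\alpha,\eps)=\Theta\Big(1+\min\Big\{\frac W\alpha,\ \sqrt{\frac W\alpha\Big(1+\frac{\log(1/\eps)}{\log\alpha}\Big)}\Big\}\Big).$$
Here $W=\min\{N,\kappa\}$ for $\mathcal S(N,\kappa)$, and $W=\min\{N,\sqrt\kappa\}$ for $\mathcal S_+(N,\kappa)$.
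\end{theorem}
\begin{proof}
The lower bound is Theorem~\ref{thm:lower}. For the upper bound, let $n$ be the least power of two with $n\ge W$, and partition $S$ into $n\times n$ blocks. For $d\ge1$, let $S_d$ be the $d$th block superdiagonal. Let $S_0$ consist of the upper triangular parts of the diagonal blocks, with the diagonal entries halved. Then $S=\sum_{d\ge0}(S_d+S_d^T)$.

Put $\rho_d=2e^{1-d}$, so that $\sum_{d\ge0}\rho_d<9$. Blocks with $d\ge1$ exist only if $n<N$, and in that case $n\ge K$. Such a block is $\hat u\hat v^T$ for segments $\hat u,\hat v$ of the generators, and Lemma~\ref{lem:decay} gives $\|\hat u\|\|\hat v\|\le\rho_d$. After division by $\rho_d$, it is the top right corner of the triangular matrix of size $2n$ with generators $(\hat u/\rho_d,0)$ and $(0,\hat v)$. These satisfy \eqref{eq:muck}. A block of $S_0/\rho_0$, padded with zeros to size $2n$, also satisfies the hypotheses of Theorem~\ref{thm:tri}.

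Suppose that Theorem~\ref{thm:tri} gives these matrices $(\beta,\eps')$-block encodings. Controlling on the block index and then shifting that index gives a $(\beta,\eps')$-block encoding of $S_d/\rho_d$. The adjoint circuit encodes its transpose. We combine these circuits by a linear combination of unitaries \cite{GSLW}, with weights $\rho_d$. The result encodes $S$ with subnormalization at most $18\beta$ and error at most $18\eps'$. The branches share their oracle calls, so the query count is that of one branch. One further rotation raises the subnormalization to any larger value without changing the error.

Let $\alpha_0=36C$, and let $m\ge2$ be the largest power of two with $m\le\min\{\alpha/(18C),2n\}$. Part (i) of Theorem~\ref{thm:tri} gives an exact encoding with $\cO(1+W/\alpha)$ queries. This settles the case $\eps=0$, and also the case $m=2n$, where the count is $\cO(1)$.

Otherwise $m=\Theta(\alpha)$ and $\log m=\Theta(\log\alpha)$. Take
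$$\ell=\Big\lceil\frac{\log(576/\eps)}{\log m}\Big\rceil=\cO(\Lambda).$$
Part (ii) gives error at most $18\cdot32\,m^{-\ell}\le\eps$ with $\cO(\sqrt{W\Lambda/\alpha})$ queries. We use the cheaper of the two circuits.
\end{proof}

The construction needs neither $u_i\ne0$ nor any knowledge of $M_u,m_u,M_v$. With $n=N$ it uses only \eqref{eq:muck}. So the upper bound with $W=N$ also holds for singular one-pair matrices of norm at most one.

\subsection{Some consequences of the bounds}

Fix a query budget $T$ above an absolute constant. By Theorem~\ref{thm:main}, the best subnormalization for either class is $\Theta(1+W/T^2)$ at error $10^{-3}$, and $\Theta(1+W/T)$ at error zero. Between these extremes, any error of the form $\alpha^{-\cO(1)}$ costs the same order as a constant error.

We can now compare with \cite{ABDP}. Since $\|S\|\le NM_uM_v$, the subnormalization obtained there is $\Omega(N\|S\|M_u/m_u)$. The last column of $S$ is $v_{N-1}u$. It has norm at least $1/\kappa$, while its first entry has modulus at most $2e^{-(N-2)/K}$ by Lemma~\ref{lem:decay}. Therefore
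$$\frac{M_u}{m_u}\ge\frac{e^{(N-2)/K}}{2\kappa\sqrt N}.$$
For fixed $\kappa$, the subnormalization of that encoding thus grows exponentially in $N$ on every matrix of the class to which it applies. By Theorem~\ref{thm:main}, a constant number of queries already gives an exact encoding with $\alpha=\cO(K)$, independently of $N$.

The lower bound also applies beyond rank-structured matrices.

\begin{corollary}\label{cor:sparse}
Let $d\ge2$, $\alpha\ge2$ and $0\le\eps\le10^{-3}$. Consider real positive definite matrices of norm at most one, with at most $d$ nonzero entries per row, given by the usual location and value oracles. In the worst case, an $(\alpha,\eps)$-block encoding requires
$$\Omega\big(\min\{d/\alpha,\ \sqrt{d\Lambda/\alpha}\}\big)$$
queries.
\end{corollary}
\begin{proof}
Let $N$ be the largest power of two with $N\le d$, and apply Theorem~\ref{thm:lower} to $\mathcal S_+(N,N^2)$. The location oracle can list all $N$ columns, so it does not depend on the input. A value query can be simulated with four generator queries. Larger dimensions are obtained by a direct sum with the identity.
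\end{proof}

It is observed in \cite[Section 2.1]{BHK} that a constant-query encoding of $A/\sqrt d$ would yield an optimal linear solver, and that the natural circuit for it is obstructed by search. Corollary~\ref{cor:sparse} excludes every constant-query circuit with $\alpha=o(d)$.

\section{Conclusions}

We have determined, up to constant factors, how many generator queries are needed to block encode a one-pair matrix, for $\alpha\ge\alpha_0$ and $\eps\le10^{-3}$. Rank structure alone does not give a subnormalization comparable to the norm with polylogarithmically many queries. In the worst case this is possible exactly when the effective width $W$ is polylogarithmic. When $K\le N$, constant subnormalization and constant error cost $\Theta(\kappa^{1/2})$ queries in general, and $\Theta(\kappa^{1/4})$ for positive definite matrices.

Our circuits use a large workspace, and we have not optimized $\alpha_0$. It would be useful to attain the same query counts with few ancillas and a comparable number of elementary gates. We also do not know whether Corollary~\ref{cor:sparse} is tight for general sparse matrices at small error.

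\end{document}
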